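\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}

\title{\bf Nested Sampling versus Annealing:\\ A Separation and a Universal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

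\begin{abstract}
We introduce a nested sampling (NS) algorithm that competes with every way of annealing by the likelihood. Suppose that a sequential Monte Carlo (SMC) sampler, whose targets are the prior times arbitrary nondecreasing functions of the likelihood, estimates its normalising constants accurately at cost $C$. Using the same proposal kernel, the new algorithm estimates the marginal likelihood and posterior expectations to comparable accuracy at a cost polynomial in $C$. It is given no temperatures, thresholds or energy bins, and its marginal likelihood estimator is unbiased. No mixing or smoothness assumption is made. We also show that ordinary NS does not have this property, even against tempering alone. There are posteriors concentrated on prior mass of order $2^{-H}$ for which the Metropolis chain mixes in time polynomial in $H$ at every temperature, while NS and its SMC versions need about $2^{H/\log_2 H}$ likelihood evaluations. Up to the logarithm in the exponent, this is the cost of sampling blindly from the prior.
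\end{abstract}

\section{Introduction}

Let $\eta$ be a {\em prior} distribution on a standard Borel space $E$, and let $\cL:E\to[0,\infty)$ be a {\em likelihood}. Much of Bayesian computation comes down to evaluating
\begin{equation}\label{eq:goal}
\cZ=\eta(\cL)\in(0,\infty)
\qquad\text{and}\qquad
\pi(\varphi)=\eta(\cL\varphi)/\cZ ,
\end{equation}
the {\em marginal likelihood} and the {\em posterior} expectation of a function $\varphi$. When the posterior occupies a tiny part of the prior, one approaches it along a {\em path} of intermediate distributions. Temperature annealing \citep{Neal} uses the path $\cL^\beta\eta$, $0\le\beta\le1$. {\em Nested sampling} (NS; \citealp{Skilling}) uses the prior restricted to the sets $\{\cL>l\}$. Other paths continue to be proposed, such as the softened constraints of \citet{Yallup}.

The path can decide whether a computation is feasible. Tempering can take exponential time at a first-order phase transition \citep{Bhatnagar}, and the ability to cross such transitions is the main argument for NS \citep{Skilling,Murray}. \citet{Salomone} recast NS as a {\em sequential Monte Carlo} (SMC) sampler, with fixed thresholds (NS-SMC) or adaptive ones (ANS-SMC). In their framework, NS and temperature-annealed SMC (TA-SMC) can share a proposal kernel and differ only in the path. They compare the two numerically, and point out that no general strategy is available for choosing a path that avoids phase transitions. \citet{ChopinRobert} had likewise asked when NS ought to be preferred. Two questions arise. Does NS work whenever tempering does? Is there one algorithm that works whenever {\em some} path does?

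Existing finite-sample theory takes the path as given. It includes bounds for SMC samplers \citep{LeFay}, for simulated tempering with estimated weights \citep{Ge}, and for annealing in terms of the action of the path \citep{He}. Flat-histogram methods \citep{WangLandau,Trebst} do adapt their target, but they need a partition of the energy axis, and the convergence theory of \citet{Fort} assumes a fixed finite partition and ergodic kernels.

The closest idea is the $1/k$ ensemble of \citet{Hesselbo}, which weights each state by the reciprocal of the prior mass of better states. They observed that, given independent samples, it is within a logarithmic factor of every monotone ensemble; see \citet{Madras} for related comparisons. Diffusive NS \citep{Brewer}, split sampling \citep{Birge} and vertical-likelihood Monte Carlo \citep{Polson} aim at this ensemble. Its weights are unknown, however, and computing them is at least as hard as computing $\cZ$. We know of no polynomial guarantee for learning them. On the first question, it is familiar that NS can lose a mode \citep{Martiniani}, but we know of no proof that it can fail while tempering mixes rapidly throughout.

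We answer the first question in the negative and the second in the affirmative.
\begin{enumerate}
\item We propose {\em adaptive excursion nested sampling} (AENS). It walks up and down between constrained priors, as diffusive NS does, and places its thresholds by a new rule. Our main result, Theorem~\ref{thm:main}, shows that its cost is polynomial in that of any accurate SMC sampler along any monotone path. Neither the range of the likelihood nor its number of levels enters the bound.

\item Once the thresholds have been learned, the second moment per unit cost of an excursion exceeds that of the best such sampler by at most a factor proportional to the number of thresholds (Proposition~\ref{prop:eff}).

\item Theorem~\ref{thm:sep} gives models on which TA-SMC takes polynomial time, while NS, NS-SMC and ANS-SMC are scarcely better than prior sampling. It also gives models on which all four fail and AENS succeeds.
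\end{enumerate}

Sections~\ref{sec:NS} and~\ref{sec:SMC} describe the algorithms being compared. Section~\ref{sec:ENS} presents the new estimator with fixed thresholds, and Section~\ref{sec:AENS} presents the adaptive algorithm and the main result. Section~\ref{sec:example} contains the separating example, and Section~\ref{sec:disc} discusses limitations. The longer proofs are in the appendices.

\section{Nested sampling}\label{sec:NS}

Throughout, $K$ is a fixed $\eta$-reversible Markov kernel, called the {\em proposal}. It need not be irreducible. Cost is counted in prior draws and Markov steps, each of which requires at most one likelihood evaluation.

NS keeps a population of particles above a threshold $l$. It repeatedly raises $l$, discards the particles below it, and replaces them by copies of survivors. The copies are moved by proposing from $K$ and rejecting proposals that violate the constraint. The original algorithm replaces one particle at a time, whereas NS-SMC and ANS-SMC resample and move the whole population. All three belong to the following class.

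\begin{definition}\label{def:oneway}
A {\em one-way nested sampler} maintains a nondecreasing threshold and generates points one at a time. Each point is drawn from $\eta$, or from $K(x,\cdot)$ for an earlier point $x$ whose likelihood is at least the current threshold. For every $l$, until the threshold exceeds $l$, the sampler's possibly randomised decisions use no information about a point with $\cL>l$ other than the fact that $\cL>l$ there. This includes the decision whether to raise the threshold beyond $l$.
\end{definition}

Rejected proposals count as generated points. The definition allows any population size and any number of Markov steps, and the thresholds may be fixed values or order statistics. Stopping rules only shorten a run, so we ignore them.

The natural coordinate for NS is the prior mass above a point,
\[
V(x)=\eta\{y:\cL(y)\ge\cL(x)\}.
\]
If $g\ge0$ is nondecreasing, then $\eta(g(\cL))\ge g(\cL(x))V(x)$. Hence
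\begin{equation}\label{eq:HS}
\frac{g(\cL(x))}{\eta(g(\cL))}\le\frac1{V(x)} ,
\end{equation}
which is the observation of \citet{Hesselbo}.

In Sections~\ref{sec:SMC}--\ref{sec:AENS} we assume that $\cL$ has no atoms under $\eta$, so that $V$ is uniform on $(0,1)$. This loses no generality. If there are ties, append a uniform coordinate to the state, let $K$ redraw it, and read all comparisons and thresholds lexicographically. A competing sampler lifts to the larger space by redrawing the coordinate whenever it moves.

\section{Sequential Monte Carlo}\label{sec:SMC}

An {\em annealing sampler} is an SMC sampler \citep{DDJ} with the following deterministic ingredients.
\begin{itemize}
\item Nondecreasing functions $g_0=1$ and $g_1,\dots,g_T\ge0$. They define the path $\eta_t=g_t(\cL)\eta/\cP_t$, where $\cP_t=\eta(g_t(\cL))\in(0,\infty)$. We require $\eta_t\ll\eta_{t-1}$.
\item Integers $r_t\ge1$ and $\eta_t$-reversible kernels $\kappa_t$ such that, for a constant $B\ge1$,
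\begin{equation}\label{eq:dom}
\kappa_t(x,\cdot)\le BK(x,\cdot)+\delta_x .
\end{equation}
\item Functions $a_0,\dots,a_T\ge0$ on $E$ with $\sum_t a_t\,g_t(\cL)=\cL$.
\end{itemize}
Metropolis and Barker moves with proposal $K$ satisfy \eqref{eq:dom} with $B=1$. A sampler that uses $B$ different $\eta$-reversible proposals is covered by taking $K$ to be their average.

The sampler starts from $N$ independent prior draws. At stage $t$ it weights the particles by $g_t(\cL)/g_{t-1}(\cL)$, resamples them by any unbiased scheme, and moves each one $r_t$ times with $\kappa_t$. Let $\eta_t^N$ be the resulting empirical measure, and let $\cP_t^N$ be the product of the average weights up to stage $t$. If all weights vanish, the run ends and the remaining $\cP^N_t$ are zero. The output and the cost are
\[
\gamma^N(\varphi)=\sum_{t=0}^T\cP^N_t\,\eta^N_t(a_t\varphi),\qquad
\cZ^N=\gamma^N(1),\qquad C=N\Big(1+\sum_{t=1}^T r_t\Big).
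\]
TA-SMC has $g_t(\cL)=\cL^{\beta_t}$, with $a_T=1$ and the other $a_t$ zero. NS-SMC has $g_t(\cL)=\II\{\cL>l_t\}$ and $a_t=\cL\,\II\{\cL\le l_{t+1}\}$. We use the standard identity \citep[Section 7.4]{DelMoral}
\begin{equation}\label{eq:unb}
\EE\big[\cP^N_t\,\eta^N_t(\varphi)\big]=\cP_t\,\eta_t(\varphi),\qquad \varphi\ge0 .
\end{equation}
It also holds just before each move of stage $t$, and it implies $\EE\gamma^N(\varphi)=\cZ\pi(\varphi)$.

\begin{definition}\label{def:acc}
Let $0<\epsilon<1$. An annealing sampler is {\em $\epsilon$-accurate} if
\begin{equation}\label{eq:acc}
\PP\big(\cZ^N\ge(1-\epsilon)\cZ\ \text{ and }\ \cP^N_t\ge\cP_t/B\text{ for all }t\big)\ge1-\epsilon .
\end{equation}
An integer $J\ge1$ is {\em admissible} for it if either $\eta_t(V<2^{-J})\le\epsilon/(BC)$ for all $t$, or $J\ge2BC/\epsilon$.
\end{definition}

Thus the intermediate constants need only be right to within a factor $B$, which we are free to enlarge, and only from below. Accuracy has a consequence that makes no mention of the path. Put $w=\min(2^J,1/V)$ and
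\[
\cE_J(f)=\eta(f^2)+\frac12\iint \min\{w(x),w(y)\}\,\big(f(x)-f(y)\big)^2\,\eta(\dd x)K(x,\dd y).
\]
Let $\Gamma=\{\cL>2^J\cZ\}$, which is contained in $\{V<2^{-J}\}$ by \eqref{eq:HS}. For $R\ge1$ and $\epsilon\ge0$, we say that the {\em resistance bound} $(\epsilon,J,R)$ holds if
\begin{equation}\label{eq:res}
\pi\big(\max(f,\II_\Gamma)\big)\le\epsilon+\sqrt{R\,\cE_J(f)}
\qquad\text{for all measurable }f:E\to[0,1].
\end{equation}
The name comes from electrical networks \citep{LyonsPeres}. The form $\cE_J$ is the energy of a network that is grounded through the prior. Apart from the allowance $\epsilon$, $R$ bounds the effective resistance between the posterior and the ground.

\begin{proposition}[Accuracy bounds the resistance]\label{prop:res}
If an annealing sampler of cost $C$ is $\epsilon$-accurate and $J$ is admissible, then the resistance bound $(3\epsilon,J,2B^2C^2)$ holds.
\end{proposition}

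\begin{proof}
Let $G$ be the event that the inequalities in \eqref{eq:acc} hold and that $V\ge2^{-J}$ at all $C$ particle positions. We claim that $\PP(G)\ge1-2\epsilon$.

On the event in \eqref{eq:acc} we have $1\le B\cP^N_t/\cP_t$. By \eqref{eq:unb}, the expected number of positions with $V<2^{-J}$ on that event is at most $BC\max_t\eta_t(V<2^{-J})$. This proves the claim under the first admissibility condition. For the second, suppose that every particle has law at most $b\eta$. Resampling multiplies $b$ by at most $N\le(1+B)^{N-1}$, and a move multiplies it by at most $1+B$. So every position has law at most $(1+B)^C\eta$, and the claim follows from $C(1+B)^C2^{-J}\le\epsilon$.

By \eqref{eq:HS}, \eqref{eq:dom} and the symmetry of both sides, off the diagonal we have
\begin{equation}\label{eq:edge}
\eta_t(\dd x)\kappa_t(x,\dd y)\le B\min\{1/V(x),1/V(y)\}\,\eta(\dd x)K(x,\dd y).
\end{equation}
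Let $\Sigma$ be the sum of $f$ over the initial particles, plus the sum of $|f(X')-f(X)|$ over all moves $X\to X'$ in the run. On $G$ we have $1/V=w$ at every position. By \eqref{eq:unb} and \eqref{eq:edge}, the sum of the squares of the $C$ terms of $\Sigma$ has expectation at most $2B^2C\cE_J(f)$ on $G$. The Cauchy--Schwarz inequality gives $\EE[\II_G\Sigma]\le\sqrt{2B^2C^2\cE_J(f)}$.

Following ancestral lines shows that $f\le\Sigma$ at every particle, and on $G$ no particle lies in $\Gamma$. Hence $\psi=1-\max(f,\II_\Gamma)$ satisfies
\[
\pi(\psi)=\EE\gamma^N(\psi)/\cZ\ge(1-\epsilon)\,\EE\big[\II_G(1-\Sigma)_+\big]\ge1-3\epsilon-\EE[\II_G\Sigma].\qedhere
\]
\end{proof}

\begin{remark}\label{rem:gap}
Rapid mixing also gives a resistance bound. Take a monotone path with $T\ge1$, $\eta_T=\pi$ and $\eta_t\le2^J\eta$. Suppose that its Metropolis kernels have spectral gap at least $\rho\in(0,1]$, and that neighbouring distributions are within $1-\omega$ in total variation. By \eqref{eq:edge}, $\Var_{\eta_t}f\le\cE_J(f)/\rho$. The triangle inequality in $L^2(\eta_{t-1}\wedge\eta_t)$ then gives $|\eta_t(f)-\eta_{t-1}(f)|\le2\sqrt{\cE_J(f)/(\rho\omega)}$. Summing over $t$ proves \eqref{eq:res} with $\epsilon=0$ and $R=9T^2/(\rho\omega)$.
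\end{remark}

\section{Nested sampling via excursions}\label{sec:ENS}

Fix an integer $n\ge2$ and thresholds $-\infty=l_0\le l_1\le\dots\le l_J<l_{J+1}=\infty$. Stack the constrained priors into layers:
\[
\Omega=\{(x,j):0\le j\le J,\ \cL(x)>l_j\},\qquad m(\dd x,j)=2^j\eta(\dd x).
\]
Let $j(x)$ be the highest layer that contains $x$. A {\em step} from $(x,j)$ does one of the following.
\begin{itemize}
\item With probability $1/4$, it draws $y\sim K(x,\cdot)$ and goes to $(y,j)$ if $\cL(y)>l_j$.
\item With probability $1/2$, it goes to $(x,j+1)$ if $\cL(x)>l_{j+1}$.
\item With probability $1/4$, it goes to $(x,j-1)$, or {\em exits} if $j=0$.
\end{itemize}
When the stated condition fails, the state is unchanged. These are the dynamics of diffusive NS \citep{Brewer}, with regeneration at the prior as in \citet{Geyer}. A {\em walk} takes steps until it exits, except that before each step it is {\em halted} with probability $1/(n+1)$. Its mean number of steps is at most $n$. An {\em excursion} is a walk started at $(X,0)$ with $X\sim\eta$.

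Let $h(z)$ be the probability that a walk from $z\in\Omega$ exits, and let $q$ be the probability that an excursion is halted. The sub-Markov step kernel $S$ is $m$-reversible. With $e=\II\{j=0\}$, conditioning on the first step gives
\begin{equation}\label{eq:harm}
(1+1/n)\,h=Sh+e/4 .
\end{equation}
An excursion has initial law $e\,m$. By reversibility, the expected counting measure of the states from which it steps has $m$-density $\sum_{k\ge0}(1+1/n)^{-k-1}S^ke=4h$. Therefore
\begin{equation}\label{eq:occ}
\EE\sum_{\text{steps}}\delta_{\text{state}}=4h\,m,
\qquad
\PP(\text{halted in }\dd z)=\frac4n\,h(z)\,m(\dd z).
\end{equation}
In particular, an excursion takes $nq$ steps on average.

As in NS-SMC, we use layer $j$ to estimate the shell $\{l_j<\cL\le l_{j+1}\}$. By \eqref{eq:occ}, excursions see only a fraction $h$ of the prior mass. A second walk supplies the rest.

\begin{algo}[Excursion nested sampling, ENS]\label{alg:fixed}
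Given thresholds and $n$, put $M=\lceil4n^2\log n\rceil$. Repeat the following $M$ times independently.
\begin{enumerate}
\item Run an excursion. For each step taken from a state $(x,j)$ with $j=j(x)$, record $x$ with weight $2^{-j}/4$.
\item Draw $X\sim\eta$ and run a walk from $(X,j(X))$. If it is halted, record $X$ with weight $1$.
\end{enumerate}
Return $\hat\gamma(\varphi)=M^{-1}\sum\text{weight}\times\cL(x)\varphi(x)$, summed over all records, and $\hat\cZ=\hat\gamma(1)$.
\end{algo}

We measure the error by
\[
\err=\sup_{|\varphi|\le1}\EE\big|\hat\gamma(\varphi)/\cZ-\pi(\varphi)\big| .
\]
This bounds the mean relative error of $\hat\cZ$. For $|\varphi|\le1$, the posterior estimate $\hat\gamma(\varphi)/\hat\cZ$, with $0/0=0$, has mean absolute error at most $2\,\err$. Call the thresholds {\em safe} if $\eta(\cL>l_j)\ge2^{-j}$ for all $j\le J$, that is, if none exceeds the corresponding prior quantile.

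\begin{proposition}[Unbiasedness and error of ENS]\label{prop:fixed}
For any thresholds, $\EE\hat\gamma(\varphi)=\cZ\pi(\varphi)$ for all $\pi$-integrable $\varphi$. If the thresholds are safe and the resistance bound $(\epsilon,J,R)$ holds, then
\[
\err\le2\epsilon+2\sqrt{6Rq}+n^{-1/2}.
\]
\end{proposition}

\begin{proof}
Put $f(x)=1-h(x,j(x))$. By \eqref{eq:occ}, the weighted records from item 1 have mean measure $(1-f)\eta$. Those from item 2 have mean measure $f\eta$. This proves unbiasedness.

Multiply the weights of one repetition by $\cL/\cZ$. Split the resulting measure as $\alpha+\alpha'$, where $\alpha$ consists of the records from item 1 that lie outside $\Gamma$. Lemmas~\ref{lem:dir} and~\ref{lem:comp} in the appendix give $\cE_J(f)\le6q$. So
\[
\EE\alpha'(1)=\pi\big(\max(f,\II_\Gamma)\big)\le\epsilon+\sqrt{6Rq},
\]
and $\alpha'$ contributes at most twice this amount to $\err$.

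Outside $\Gamma$ we have $\cL(x)/\cZ\le w(x)\le2^{j(x)+1}$, by \eqref{eq:HS} and Lemma~\ref{lem:comp}. Thus each step adds at most $1/2$ to $\alpha(1)$. The mean number of steps from any given step onwards is at most $n+1$, so $\EE\alpha(1)^2\le(n+1)\EE\alpha(1)\le n+1$. The average of $M$ copies of $\alpha(\varphi)$ therefore has variance at most $(n+1)/M\le1/n$.
\end{proof}

\section{Adaptive ENS}\label{sec:AENS}

We need safe thresholds for which $q$ is small. The exact quantiles would give $m(\Omega)=J+1$ and hence $q\le4(J+1)/n$. But they may be out of reach, since most of a level set can lie in a region that no walk will find. Thresholds that are too low remain safe, but they give some regions far too much mass, and these regions trap the walk.

The rule below raises a threshold only when the samples show that its layer is too heavy. By \eqref{eq:occ}, halted excursions under-represent a trap by the factor $h$. We correct for this by counting how many fresh walks are needed to get out, up to a limit of $n$.

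\begin{algo}[Adaptive ENS, AENS]\label{alg:adaptive}
Given $J\ge1$ and $n\ge2$, put $M=\lceil4n^2\log n\rceil$ and $l_1=\dots=l_J=-\infty$. Perform $n$ rounds of the following.
\begin{enumerate}
\item Run $M$ excursions, and keep the final states of those that are halted.
\item For each layer $j\ge1$, go through the kept states $(x,j)$ in decreasing order of $\cL(x)$. From each one, run independent walks until one exits or $n$ have been run. If the total number of walks run for this layer in this round now exceeds $8M/n$, put $l_j'=\cL(x)$ and pass to the next layer. If this never happens, put $l_j'=l_j$.
\item Replace each $l_j$ by $\max_{1\le i\le j}l_i'$.
\end{enumerate}
Then run Algorithm~\ref{alg:fixed} with the final thresholds.
\end{algo}

As in NS, the simulation uses the likelihood only through comparisons. Its values enter only in the final sum.

\begin{theorem}[Universality of AENS]\label{thm:main}
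For every $\eta$, $\cL$ and $K$, Algorithm~\ref{alg:adaptive} satisfies $\EE\hat\cZ=\cZ$. Its expected cost is $O(Jn^3\log^2n)$, with an absolute constant.
\begin{enumerate}[(a)]
\item If the resistance bound $(\epsilon,J,R)$ holds, then $\err\le2\epsilon+54\sqrt{R(J+1)/n}$.
\item If some annealing sampler of cost $C$ is $\epsilon$-accurate and $J$ is admissible for it, then
\[
\err\le6\epsilon+77\,BC\sqrt{(J+1)/n}.
\]
\item Take $J=\lceil n^{1/3}\rceil$, so that $n$ is the only input. If some annealing sampler of cost $C$ is $\epsilon$-accurate, then $\err\le7\epsilon$ for all $n\ge(134\,BC/\epsilon)^3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its central step shows that, with high probability, $q\le108(J+1)/k$ after $k$ rounds, whatever the model and the proposal. After $n$ rounds this is within a constant factor of the bound for the exact quantiles, although the thresholds may be nowhere near them.

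\begin{remark}
Importance sampling from the prior is the annealing sampler with $T=0$ and $a_0=\cL$. By the law of large numbers it is $\epsilon$-accurate for large $N$. Part (c) therefore shows that AENS is consistent in $L^1$ for every integrable likelihood and every reversible proposal. Unbiasedness comes from freezing the thresholds before the last phase, as with the pilot run of \citet{Salomone}.
\end{remark}

\subsection*{Connection between AENS and the variance of SMC}

The degree of the polynomial in Theorem~\ref{thm:main} is large. The excursions themselves admit a much closer comparison. Consider an annealing sampler for which $\cL$, the $a_t$ and the ratios $\dd\eta_t/\dd\eta_{t-1}$ are bounded. Define
\begin{equation}\label{eq:sigma}
u_T=\frac{\cP_Ta_T}{\cZ},\qquad
u_{t-1}=\frac{\cP_{t-1}a_{t-1}}{\cZ}+\frac{\dd\eta_t}{\dd\eta_{t-1}}\,\kappa_t^{r_t}u_t,\qquad
\sigma^2=\sum_{t=0}^T\Var_{\eta_t}(u_t).
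\end{equation}
Under multinomial resampling, $\sigma^2$ is the asymptotic variance of $\sqrt N(\cZ^N/\cZ-1)$ \citep[Chapter 9]{DelMoral}. Put $W=(1+\sigma^2)\,C/N$, which does not depend on $N$.

\begin{proposition}[Efficiency of an excursion]\label{prop:eff}
Suppose also that $\eta_t\le2^J\eta$ for all $t$. With probability at least $1-2J/n^3$, the thresholds found by Algorithm~\ref{alg:adaptive} have the following properties. An excursion takes at most $108(J+1)$ steps on average, and the sum $Y$ of weight times likelihood over its records satisfies
\[
\EE(Y/\cZ)^2\le48BW,\qquad 0\le1-\EE Y/\cZ\le36\sqrt{BW(J+1)/n}.
\]
\end{proposition}

So cost times relative second moment is $O(BJW)$, simultaneously for all such samplers. The factor $J$ is a logarithm of prior mass and does not involve any mixing time. This comparison leaves out the cost of learning the thresholds and the correction in item 2 of Algorithm~\ref{alg:fixed}. The proof is in Appendix~\ref{app:eff}. Table~\ref{tab:props} summarises the algorithms.

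\begin{table}[ht]
\centering\footnotesize
\caption{Properties of the algorithms when all use the same proposal. The negative entries in the last two rows follow from Theorem~\ref{thm:sep}.}\label{tab:props}
\begin{tabular}{l|c|c|c|c}
\textbf{Property}&\textbf{TA-SMC}&\textbf{NS, ANS-SMC}&\textbf{NS-SMC}&\textbf{AENS}\\\hline
Unbiased for $\cZ$&yes&no&yes&yes\\
Chooses its own schedule&no&yes&no&yes\\
Polynomial whenever TA-SMC is&yes&no&no&yes\\
Polynomial whenever some annealing sampler is&no&no&no&yes
\end{tabular}
\end{table}

\section{A separating example}\label{sec:example}

Theorem~\ref{thm:main} would be of little interest if NS already had the same property, or if it were enough to run NS and tempering side by side. Neither is the case.

\begin{theorem}[NS can be far slower than tempering]\label{thm:sep}
Let $s\ge3$ be an integer, $D=2^s$ and $H=(s+1)D$, so that $D\ge H/\log_2H$. There is a model $(\eta,\cL,K)$ on at most $3H$ states, with a state $c$ satisfying $\pi(c)\ge1-3/D$ and $\eta(c)\ge2^{-H-3}$, such that the following hold for all $\epsilon\in(0,1/2]$.
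\begin{enumerate}[(a)]
\item For every $\beta\in[0,1]$, the Metropolis kernel for $\cL^\beta\eta$ has spectral gap at least $1/(2H^6)$. Some TA-SMC sampler of cost polynomial in $H/\epsilon$ estimates all its normalising constants to relative error $\epsilon$, with probability at least $1-\epsilon$.
\item For every one-way nested sampler, the probability that $c$ is among the first $C$ generated points is at most $4HC\,2^{-D}$.
\item There is a second likelihood $\cL'$, a strictly increasing function of $\cL$, whose posterior gives $c$ at least as much mass. For it, (b) still holds. Moreover, every TA-SMC sampler of cost $C$ with Metropolis moves and multinomial resampling generates $c$ with probability at most $3C\,2^{-D}$. Yet some annealing sampler with $B=2$ and cost polynomial in $H/\epsilon$ is $\epsilon$-accurate.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, AENS solves both problems in polynomial time. Prior sampling finds $c$ in $O(2^H)$ draws, so the exponent in (b) is the largest possible up to the logarithm.

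The model is a graph in which each vertex $x$ has a {\em height} $\lambda(x)$ and a {\em deficit} $d(x)$. It has four parts.
\begin{itemize}
\item A {\em clique} $v_0,\dots,v_H$, with all pairs adjacent, $\lambda(v_k)=k$ and $d(v_k)=0$.
\item A path $b_0,\dots,b_H$, called the {\em spine}, with $\lambda(b_k)=k$. Its deficit is $d(b_{iD})=2^{-i}D$ for $i=0,\dots,s$, is linear between these vertices, and equals $1$ from $b_{sD}$ onwards.
\item For each $i=0,\dots,s$, a path of $D$ edges from $b_{iD}$ to $v_{(i+1)D}$, called {\em ramp} $i$. Its interior vertices are new, and $\lambda$ and $d$ are linear along it.
\item The vertex $c$, adjacent only to $b_H$, with $\lambda(c)=H+3s$ and $d(c)=1-3s$.
\end{itemize}
Set
\begin{equation}\label{eq:model}
\eta\propto2^{-\lambda-d},\qquad\cL=2^\lambda,\qquad
K(x,y)=\frac1{6H}\min\Big\{1,\frac{\eta(y)}{\eta(x)}\Big\}\quad\text{for adjacent }x,y,
\end{equation}
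with the remaining probability placed on $K(x,x)$.

Almost all prior mass is in the clique. To reach $c$, a particle must climb to some $v_{(i+1)D}$ and then descend $D$ levels to the spine. A one-way sampler is very unlikely to get that far ahead of its threshold, so the foot of the ramp is closed by the time it arrives. A tempered chain has no hard constraint, and the deficits are chosen so that the spine is not a trap at any temperature. Appendix~\ref{app:sep} gives the proof.

\section{Discussion}\label{sec:disc}

Up to polynomial factors, the constrained priors suffice for everything that monotone annealing can do with a given proposal. The weakness of NS shown here comes from passing through them once and in one direction. Letting the sampler return, and learning the thresholds from the walks that fail to return, removes that weakness without any knowledge of a good path.

The results have limits. The guarantee is one of complexity: in Theorem~\ref{thm:main}(c) the cost has degree ten in $BC/\epsilon$, up to logarithms, and we have not tested the algorithm numerically. AENS does not certify that $n$ is large enough. The competing sampler must have a fixed path and moves satisfying \eqref{eq:dom}, so data tempering and general gradient proposals are not covered. Nor is a sampler that grossly underestimates its intermediate constants and still returns the right answer. It would be valuable to know whether the total cost, including learning, can be brought close to the bound of Proposition~\ref{prop:eff}.

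\appendix

\section{Proof of Theorem~\ref{thm:main} (Universality of AENS)}\label{app:main}

For a bounded function $F$ on $\Omega$, write $F_j=F(\cdot,j)$. With $A_j=\{\cL>l_j\}$, define
\begin{align*}
\cD(F)&=2\iint_{\Omega\times\Omega}\big(F(z)-F(z')\big)^2m(\dd z)S(z,\dd z')\\
&=\sum_{j=0}^J\frac{2^j}{2}\iint_{A_j\times A_j}\big(F_j(x)-F_j(y)\big)^2\eta(\dd x)K(x,\dd y)
+\sum_{j=1}^J2^j\int_{A_j}(F_j-F_{j-1})^2\,\dd\eta .
\end{align*}
Call the two sums $\cD_1(F)$ and $\cD_2(F)$. Put
\[
Q(F)=\eta\big((1-F_0)^2\big)+\cD(F)+\frac4n\int_\Omega F^2\,\dd m,
\qquad\chi=1-(1-h)^n,\qquad\Lambda=4(J+1).
\]
Within a round, unprimed symbols refer to the thresholds at its start. The symbols $\Omega'\subseteq\Omega$, $\cD'$, $Q'$ and $q'$ refer to those at its end. A round {\em succeeds} if it ends with safe thresholds and
\begin{equation}\label{eq:light}
\int_{\Omega'}\chi\,\dd m\le\Lambda .
\end{equation}

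\begin{proof}
The initial thresholds are safe. By Lemma~\ref{lem:round}, all $n$ rounds succeed with probability at least $1-2J/n^3$. Let $q_k$ be the halting probability after round $k$. If all rounds succeed, Lemma~\ref{lem:descent} gives $k^2q_k\le(k-1)^2q_{k-1}+27\Lambda$ for $1\le k\le n$. Summing,
\begin{equation}\label{eq:qk}
q_k\le108(J+1)/k,\qquad k=1,\dots,n .
\end{equation}

{\em Unbiasedness.} This follows from Proposition~\ref{prop:fixed}, by conditioning on the final thresholds. It also shows that the conditional error never exceeds $2$.

{\em Error.} In proving (a) we may assume $J\le n$, since otherwise the claimed bound exceeds $2$. Proposition~\ref{prop:fixed} and \eqref{eq:qk} give
\[
\err\le2\epsilon+2\sqrt{648R(J+1)/n}+n^{-1/2}+4J/n^3\le2\epsilon+54\sqrt{R(J+1)/n}.
\]
Part (b) follows from (a) and Proposition~\ref{prop:res}, as $54\sqrt2<77$. In (c), $J\ge2BC/\epsilon$ is admissible, $J+1\le3n^{1/3}$ and $77\sqrt3<134$.

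{\em Cost.} The excursions of round $k$ have expected cost $M(1+n\EE q_{k-1})$. Here $q_0\le1$, and $\EE q_k\le108(J+1)/k+2J/n^3$ for $k\ge1$. The total over all rounds is $O(MJn\log n)$. Item 2 runs at most $8M/n+n$ walks per layer and round, each of conditional mean length at most $n$. It therefore costs $O(Jn^3\log n)$ in all. The final call to Algorithm~\ref{alg:fixed} costs $O(Mn)$.
\end{proof}

\subsection{Technical Lemmata}

The first lemma is Dirichlet's principle for the halted walk.

\begin{lemma}\label{lem:dir}
We have $q=Q(h)=\min_FQ(F)$. In particular, $F=1-h$ satisfies $\eta(F_0^2)+\cD(F)\le q$.
\end{lemma}

\begin{proof}
The operator $\mathcal A=4\{(1+1/n)I-S\}$ is self-adjoint and positive on $L^2(\Omega,m)$. Since $S1=1-e/4$,
\begin{equation}\label{eq:form}
\langle F,\mathcal AF\rangle=\eta(F_0^2)+\cD(F)+\frac4n\int_\Omega F^2\,\dd m .
\end{equation}
Thus $Q(F)=1-2\langle e,F\rangle+\langle F,\mathcal AF\rangle$. By \eqref{eq:harm}, $\mathcal Ah=e$. So $h$ is the minimiser, and the minimum is $1-\eta(h_0)=q$.
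\end{proof}

\begin{lemma}\label{lem:comp}
Suppose that the thresholds are safe. Then $w(x)\le2^{j(x)+1}$ for all $x$. For every bounded $F$ on $\Omega$, the function $f(x)=F(x,j(x))$ satisfies
\[
\cE_J(f)\le6\big\{\eta(F_0^2)+\cD(F)\big\}.
\]
\end{lemma}

\begin{proof}
If $j(x)=J$, the bound on $w$ is immediate. Otherwise $\cL(x)\le l_{j(x)+1}$, and safety gives $V(x)\ge2^{-j(x)-1}$.

Let $b(x)=\sum_{i=1}^{j(x)}2^i(F_i(x)-F_{i-1}(x))^2$, so that $\eta(b)=\cD_2(F)$. By the Cauchy--Schwarz inequality,
\[
\big(f(x)-F_j(x)\big)^2\le2^{-j}b(x),\qquad j\le j(x).
\]
Taking $j=0$ gives $\eta(f^2)\le2\eta(F_0^2)+2\cD_2(F)$. For a pair $x,y$, take $j=\min\{j(x),j(y)\}$. Both points lie in $A_j$, and $f=F_j$ at one of them. Also $\min\{w(x),w(y)\}\le2^{j+1}$. Hence
\[
\min\{w(x),w(y)\}\big(f(x)-f(y)\big)^2\le4\cdot2^j\big(F_j(x)-F_j(y)\big)^2+4b(x)+4b(y).
\]
Integrating against $\frac12\eta(\dd x)K(x,\dd y)$ gives at most $4\cD_1(F)+4\cD_2(F)$. Adding the two bounds completes the proof.
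\end{proof}

\begin{lemma}\label{lem:round}
A round that starts with safe thresholds succeeds with conditional probability at least $1-2J/n^4$.
\end{lemma}

\begin{proof}
Condition on the past. Imagine that the restarts in item 2 are carried out from every kept state, which does not change the law of the new thresholds. The number $U$ of walks run from $z$ lies in $\{1,\dots,n\}$ and has mean $\sum_{k<n}(1-h(z))^k=\chi(z)/h(z)$. Fix a layer $j\ge1$. For $l\ge l_j$, let $\hat\tau(l)$ be $n/(4M)$ times the sum of $U$ over the kept states $(x,j)$ with $\cL(x)>l$. By \eqref{eq:occ},
\[
\EE\hat\tau(l)=\tau(l):=2^j\int_{\{\cL>l\}}\chi_j\,\dd\eta .
\]
The function $\tau$ is continuous and decreases to zero. The update rule ensures that $\hat\tau(l_j')\le2$, and that $\hat\tau(l)>2$ for $l_j\le l<l_j'$.

For fixed $l$, $\hat\tau(l)$ is a sum of $M$ independent variables in $[0,b]$, where $b=n^2/(4M)\le1/(16\log n)$. The Chernoff bounds for such a sum $X$ are $\PP(X\le\mu/2)\le\exp(-\mu/(8b))$ when $\EE X=\mu$, and $\PP(X\ge2\mu)\le\exp(-\mu/(3b))$ when $\EE X\le\mu$.

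If $\tau(l_j)\le4$, then $\tau(l_j')\le4$. Otherwise choose $a>l_j$ with $\tau(a)=4$. The event $\tau(l_j')>4$ forces $l_j'<a$, and so $\hat\tau(a)\le2$. This has probability at most $n^{-4}$.

Next let $l_j^*$ be the largest $l$ with $\eta(\cL>l)=2^{-j}$. Then $l_j\le l_j^*$ and $\tau(l_j^*)\le1$. The event $l_j'>l_j^*$ forces $\hat\tau(l_j^*)>2$, which also has probability at most $n^{-4}$.

Outside these $2J$ events, $l_j'\le l_j^*$ and $\tau(l_j')\le4$ for every layer $j\ge1$. Taking running maxima preserves both properties, because $l_j^*$ increases with $j$. Layer $0$ has mass $1$, so \eqref{eq:light} holds.
\end{proof}

The last lemma is the main step. It says that $\chi$ is a descent direction for $Q'$. The step size $1/k$ is borrowed from conditional gradient methods \citep{Frank}.

\begin{lemma}\label{lem:descent}
If \eqref{eq:light} holds, then $k^2q'\le(k-1)^2q+27\Lambda$ for every integer $1\le k\le n$.
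\end{lemma}

\begin{proof}
The old and new step kernels agree on $\Omega'\times\Omega'$ off the diagonal. So $\cD'$ is obtained from $\cD$ by restricting the integral to $\Omega'\times\Omega'$. In particular, $Q'(h)\le Q(h)=q$. Apply Lemma~\ref{lem:dir} on $\Omega'$ to the test function $(1-1/k)h+\chi/k$, and expand the squares:
\begin{equation}\label{eq:expand}
k^2q'\le(k-1)^2q+2(k-1)\,\Xi+Q'(\chi),
\end{equation}
where, with $\cD'(\cdot,\cdot)$ the bilinear form of $\cD'$,
\[
\Xi=\eta\big((1-h_0)(1-\chi_0)\big)+\cD'(h,\chi)+\frac4n\int_{\Omega'}h\chi\,\dd m .
\]

Since $0\le\chi\le1$, we have $(\chi(z)-\chi(z'))^2\le\chi(z)+\chi(z')$. By \eqref{eq:light}, $\cD'(\chi)\le4\Lambda$, and so
\[
Q'(\chi)\le1+4\Lambda+4\Lambda/n\le7\Lambda .
\]

To bound $\Xi$, put $\psi=1-\chi=(1-h)^n$. Then
\[
\big(h(z)-h(z')\big)\big(\chi(z)-\chi(z')\big)\le h(z)\psi(z')+h(z')\psi(z).
\]
By reversibility, $\cD'(h,\chi)\le4\int_{\Omega'}\psi\,Sh\,\dd m$. The first term of $\Xi$ is at most $\int_{\Omega'}\psi e\,\dd m$. By \eqref{eq:harm}, these two terms together are at most
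\[
\int_{\Omega'}\psi\,(4Sh+e)\,\dd m=4(1+1/n)\int_{\Omega'}\psi h\,\dd m .
\]
Now $\chi=h\sum_{i<n}(1-h)^i\ge nh\psi$, so this is at most $6\Lambda/n$. The third term of $\Xi$ is at most $4\Lambda/n$. Hence $\Xi\le10\Lambda/n$, and the claim follows from \eqref{eq:expand} because $k\le n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:eff} (Efficiency of an excursion)}\label{app:eff}

Let $\mu_t=u_t\eta_t$ and $\nu_t=a_tg_t(\cL)\eta/\cZ$, so that $\sum_t\nu_t=\pi$. By \eqref{eq:sigma} and reversibility, $\mu_T=\nu_T$ and $\mu_{t-1}=\nu_{t-1}+\mu_t\kappa_t^{r_t}$. Summing, for bounded $f$ we get
\[
\pi(f)=\eta(u_0f)+\sum_{t=1}^T\eta_t\big(u_t\,(f-\kappa_t^{r_t}f)\big).
\]
In particular $\eta(u_0)=1$. In the sum we may centre $u_t$, since $f-\kappa_t^{r_t}f$ has mean zero under $\eta_t$. For $x\in[-1,1]$ we have $(1-x^r)^2\le2r(1-x)$. As $\eta_t\le2^J\eta$, inequality \eqref{eq:edge} holds with $w$ in place of $1/V$. The spectral theorem then gives
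\[
\eta_t\big((f-\kappa_t^{r_t}f)^2\big)\le2r_t\,\eta_t\big(f(f-\kappa_tf)\big)\le2r_tB\,\cE_J(f).
\]
Applying the Cauchy--Schwarz inequality to each term, and then to the sum, yields
\begin{equation}\label{eq:RW}
\pi(f)^2\le2BW\cE_J(f).
\end{equation}

Suppose that all rounds succeed. By \eqref{eq:qk}, an excursion takes $nq\le108(J+1)$ steps on average. For $f(x)=1-h(x,j(x))$ we have $1-\EE Y/\cZ=\pi(f)$ and $\cE_J(f)\le6q$. So \eqref{eq:RW} gives the bound on the mean.

For the second moment, note that $Y/\cZ$ is the sum over steps of $\theta(x,j)=2^{-j}\cL(x)\II\{j=j(x)\}/(4\cZ)$. Let $F(z)$ be the expected value of this sum for a walk from $z$, and now put $f(x)=F(x,j(x))$. Then $(1+1/n)F=\theta+SF$, that is, $\mathcal AF=4\theta$. Given that a step is taken from $z$, the expected sum from that step onwards is $(1+1/n)F(z)\le2F(z)$. By \eqref{eq:occ} and $h\le1$,
\[
\EE(Y/\cZ)^2\le16\langle\theta,F\rangle=4\pi(f).
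\]
By \eqref{eq:form} and Lemma~\ref{lem:comp}, $\cE_J(f)\le6\langle F,\mathcal AF\rangle=6\pi(f)$. With \eqref{eq:RW} this gives $\pi(f)\le12BW$, as required.\qed

\section{Proof of Theorem~\ref{thm:sep} (NS can be far slower than tempering)}\label{app:sep}

The graph has $3H+2-s\le3H$ vertices, and $4D\le H\le D^2/2$. Thus $K(x,x)\ge1/2$. Every vertex outside the clique has $\lambda+d\ge D$. The normalising constant of $\eta$ in \eqref{eq:model} therefore lies in $[1,4]$, and
\begin{equation}\label{eq:off}
\eta(\text{outside the clique})\le3H2^{-D},\qquad 2^{-H-3}\le\eta(c)\le2^{-D}.
\end{equation}
The posterior is proportional to $2^{-d}$. This equals $D^3/2$ at $c$ and is at most $1$ elsewhere, so $\pi(c)\ge1-6H/D^3\ge1-3/D$.

{\em Part (a).} We use canonical paths \citep{Diaconis}. Put $\theta=1-\beta$, so that the tempered distribution is $\pi_\beta\propto2^{-\theta\lambda-d}$. Let {\em arm} $0$ be ramp $0$. For $i\ge1$, let arm $i$ be the spine from $b_{(i-1)D}$ to $b_{iD}$, followed by ramp $i$. Each upward step along arm $i$ adds $2^{-i}-\theta$ to $\log_2\pi_\beta$.

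Route every vertex to $v_0$ as follows. From $c$, or from the spine above $b_{sD}$, descend to $b_{sD}$, which lies on arm $s$. On arm $i$, go up to the clique if $\theta\le2^{-i}$. Otherwise go down to $b_{(i-1)D}$ and apply the rule for arm $i-1$. On arm $0$ the route always goes up. Within the clique, descend one height at a time. Along these routes $\pi_\beta$ never decreases, except on the edge from $c$ to $b_H$, where it falls by a factor of at most $D^3$.

The stationary flow of the Metropolis chain through an edge $\{y,y'\}$ is
\[
\frac{\min\{\eta(y),\eta(y')\}\,\min\{\cL(y),\cL(y')\}^\beta}{6H\,\eta(\cL^\beta)} .
\]
For the edge $\{c,b_H\}$ this is $\pi_\beta(b_H)/(6H)$. On every other edge of a route, the upper end has twice the likelihood of the lower end, and between half and all of its prior mass. The flow is then at least $\pi_\beta(y)/(12H)$ for either end $y$. So each edge on the route from $x$ has flow at least $\pi_\beta(x)/(12HD^3)$. A route has at most $3H$ edges. Writing $\mathcal F_\beta$ for the Dirichlet form of the chain,
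\[
\Var_{\pi_\beta}f\le\sum_x\pi_\beta(x)\big(f(x)-f(v_0)\big)^2\le(3H)^2\cdot12HD^3\,\mathcal F_\beta(f)\le2H^6\mathcal F_\beta(f).
\]

For TA-SMC, take $T=H+3s$, $\beta_t=t/T$ and $N=\lceil16(T+1)/\epsilon^3\rceil$. A lazy reversible chain with gap $\rho$ is within $\exp(-\rho r)/\min_x\pi_\beta(x)$ of stationarity in total variation after $r$ steps \citep[Chapter 12]{Levin}. Here $\min_x\pi_\beta(x)\ge2^{-O(H)}$, so a number of moves polynomial in $H/\epsilon$ makes this distance at most $\epsilon/(2NT)$. Except with probability $\epsilon/2$, the run then coincides with one in which every stage ends with fresh independent draws from $\pi_{\beta_t}$.

In that run the weights lie in $[1,2]$, so $\cP^N_t/\cP_t$ is a product of independent factors with mean $1$ and variance at most $4/N$. A product of at most $T+1$ such factors has variance at most $\exp(\epsilon^3/4)-1\le\epsilon^3/2$. By Doob's maximal inequality, all the partial products lie in $[1-\epsilon,1+\epsilon]$, except with probability $\epsilon/2$.

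{\em Part (b).} Call a generated point {\em exceptional} if it is a prior draw outside the clique, or if it is {\em $i$-early} for some $i\in\{0,\dots,s\}$. The latter means that it is a clique vertex of height at least $(i+1)D$, generated while the threshold is at most $2^{iD}$.

Until the first exceptional point, no proposal is made from the spine. Indeed, the first such proposal would have to be made from some $b_{iD}$ that was reached along ramp $i$ from $v_{(i+1)D}$. But when $v_{(i+1)D}$ was generated, the threshold already exceeded $2^{iD}=\cL(b_{iD})$. So $c$ cannot be generated before an exceptional point occurs. By \eqref{eq:off}, exceptional prior draws have total probability at most $3HC2^{-D}$.

Fix $i$, and let $U=\{v_k:k>iD\}$. Let $K_i$ be $K$ with all edges between $U$ and the outside of the clique deleted, their probability being moved to the diagonal. Each deleted edge joins a clique vertex of height at least $(i+1)D$ to a ramp of index at least $i$. Consider the phase in which the threshold is at most $2^{iD}$. In this phase, no end of a deleted edge is generated before the first exceptional point. The runs with $K$ and $K_i$ can thus be coupled to agree, within the phase, up to and including that point. It suffices to bound the probability of an $i$-early point under $K_i$.

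The kernel $K_i$ has three properties. For $y\notin U$, the probability $K_i(x,y)$ is the same for all $x\in U$. For $y\notin U$, the restriction of $K_i(y,\cdot)$ to $U$ is a multiple of $\eta$. Finally, the restriction of $K_i$ to $U\times U$ is a constant multiple of a Markov kernel $\tilde K$ that is reversible for $\eta(\cdot\mid U)$.

By Definition~\ref{def:oneway}, the sampler does not distinguish between points of $U$ during the phase. We may therefore simulate the phase in two passes. The first pass collapses $U$ to a single state, and determines all the sampler's decisions. The second pass fills in the positions within $U$. A point proposed from within $U$ is drawn from $\tilde K$, and any other point of $U$ is drawn from $\eta(\cdot\mid U)$. Given the first pass, every point of $U$ thus has law $\eta(\cdot\mid U)$, and is $i$-early with probability at most $2^{1-D}$.

Summing over the $C$ points and over $i$, the probability of an exceptional point is at most $\{3H+2(s+1)\}C2^{-D}\le4HC2^{-D}$.

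{\em Part (c).} Choose $\cL'$ strictly increasing in $\cL$, with values in $[1,1+2^{-D}]$ off $c$, and with $\cL'(c)=2\cL(c)$. Then $\cL'/\cL\le2$, with equality at $c$. So its posterior $\pi'$ satisfies $\pi'(c)\ge\pi(c)$ and $\dd\pi'/\dd\pi\le1/\pi(c)\le2$. The proof of (b) uses only the order of the likelihood values, so it applies unchanged.

Consider TA-SMC for $\cL'$, with inverse temperatures in $[0,1]$. Until $c$ is generated, each resampling draw is within $2^{-D}$ of uniform in total variation, and each proposal is rejected with probability at most $2^{-D}$. There are at most $C$ decisions of each kind. Except with probability $2C2^{-D}$, the run therefore agrees, until $c$ is generated, with one that resamples uniformly and accepts every proposal. In that run every point has law $\eta$. By \eqref{eq:off}, it generates $c$ with probability at most $C2^{-D}$.

Finally, the functions $\cL^{\beta_t}$ from part (a) are nondecreasing functions of $\cL'$. With $a_T=\cL'/\cL$ and the other $a_t$ zero, they define an annealing sampler for $\cL'$. Its estimate, divided by $\eta(\cL')$, is $\cP_T^N/\cP_T$ times one more factor $\eta^N_T(\dd\pi'/\dd\pi)$. In the idealised run of part (a), this factor is independent of the others, with mean $1$ and variance at most $2/N$. The bound for $T+1$ factors shows that the sampler is $\epsilon$-accurate with $B=2$.\qed

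\end{document}
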